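# Why do LLMs dream of elephants? Context hijacking as a consequence of loss minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Telling a language model that a token is not the answer can make it output that token. We prove that this happens at the optimum of the training loss. The setting is the latent concept association task of Jiang, Rajendran, Ravikumar and Aragam, in which a token of the context is never the answer. For networks of any depth with a softmax readout of width $d$, we find the minimal excess cross-entropy to first order. Every near-minimizer multiplies the probability $q$ that pure association gives to a ruled-out token by $1/(1+dq)+o(1)$. For one-layer transformers with all weights trained, hijacking has a sharp threshold at width $V^{\alpha}$, where $V$ is the vocabulary size and $\alpha$ is explicit. Below the threshold, every near-minimizer is hijacked by an attack that leaves the correct answer unchanged. Above it, none is. Yet a transformer of width $2\log_2V$ is both accurate and immune to the attack. The main tool is a sharp rank inequality for the Kullback–Leibler loss.

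## 1 Introduction

Why would a model trained to predict text become more likely to produce a word just after being told that the word is wrong? Jiang et al. [JRRA24] found that GPT-2 places the Eiffel Tower in Chicago once the prompt says that it is *not* there. They named this *context hijacking* and proposed that Large Language Models (LLMs) act as associative memories, for which every token is a clue. To study the proposal, they introduced the latent concept association task and constructed a one-layer transformer that solves it.

This leaves the cause open. A token that has been denied does not come next, so cross-entropy penalizes the very behavior that is observed. *Is hijacking a symptom of insufficient training, or does the objective favor it? How large must a model be for it to disappear?*

The task of [JRRA24] has a feature that lets us answer both questions. Context tokens resemble the answer, but they never equal it. Each one says "something like this, but not this." The first half of the message fits in $\log_2V$ dimensions. We show that a loss minimizer acts on the second half only when its width is polynomial in $V$. At smaller widths, lowering the logit of the denied token disturbs other tokens, and the disturbance costs more than the correction gains.

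**Contributions** We prove the following.

1. A sharp inequality gives the cost of lowering the diagonal of a low-rank logit matrix. It implies that, in a general class of languages, a model that fits the data as well as pure association nearly ignores denials of tokens with probability far below $1/d$ (Section 3).
2. On latent concept association, we determine the best loss of a width-$d$ model of arbitrary architecture. Every near-minimizer damps a ruled-out token by the factor $1/(1+dq)$ (Section 5.2).
3. For the transformer of [JRRA24], we find the width exponent at which near-minimizers stop being hijacked, and the fraction of the context that the attack needs below it. Robust transformers exist at exponentially smaller width, so the failure is selected by the objective (Section 5.3).

## 2 Literature review

**Context hijacking and negation** Failures on negated prompts are well documented [KS20, MST+25, YLL+26], and attention heads that suppress context tokens have been identified [MCR+23]. On the theoretical side, [JRRA24] construct accurate transformers and simulate hijacking by mixing the contexts of two answers. Li et al. [LZC+25] analyze hijacking of linear transformers in linear classification, by modeling trained networks as optimally tuned gradient descent. Our results concern all near-minimizers of cross-entropy, and our false target has true probability zero.

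**Associative memory and the softmax bottleneck** Transformer weights are analyzed as associative memories in [BCB+23, NLB24]. The rank constraint on logits was identified in [YDSC18]. Finlayson et al. [FHK+24] connect it to probability placed outside the true support. Representing all distributions with support size $k$ requires width $2k$ [ZLL26, Kim26], and Kim [Kim26] interprets this as a cost of suppressing invalid tokens. Those width bounds concern what can be represented with arbitrarily small error. We determine what an optimal model does when some error is unavoidable.

**Rank inequalities** For the squared loss, the analogue of our inequality is the classical bound $\|M\|_F^2\ge(\operatorname{tr}M)^2/\operatorname{rank}M$ [Wel74, Alo09]. It does not suffice here, because cross-entropy charges only linearly for a logit that is far too low. Our proof changes basis in the manner of Lewis [Lew78] and Forster [For02]; see [JLLS24] for such weights with general losses. The matching construction is feature hashing [WDL+09]. Related partition models are studied for worst-case approximation in [Rau13].

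## 3 Denial and rebound in language models

A *model of width $d$* is a conditional distribution
$$\hat p(y|x)\propto\exp\langle h(x),U(y)\rangle,$$
where $h$ and $U$ are arbitrary maps into $\mathbb R^d$. This covers every network with a linear softmax readout of dimension $d$, whatever its depth or weights. An output bias adds one dimension.

Consider the following description of a denial. A hidden topic $c$, with finitely many values, determines a visible clue $u$ and a distribution $q_c$ on tokens. Two tokens $t$ and $y$ are drawn independently from $q_c$. Call the joint law $Q$. The text reads "$u$. It is not $t$. It is $y$," so the data follow $Q$ conditioned on $y\ne t$. The context is $x=(u,t)$.

The *associative predictor* $q(y|x)=Q(y|x)$ uses $t$ as evidence about the topic and disregards the denial. By Cauchy–Schwarz,
$$q(t|u,t)=\frac{\mathbb E[q_c(t)^2\mid u]}{\mathbb E[q_c(t)\mid u]}\ \ge\ \mathbb E[q_c(t)\mid u]=Q(y=t\mid u).$$
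For this predictor, denying a token can only make it more likely.

To undo the rebound, a model must lower one logit in each context and leave the others alone. The cross-entropy cost of shifting a log-probability by $u$ is measured by
$$\varphi(u)=e^u-1-u,\qquad\text{and we write}\quad f(s)=\varphi(-s)\ \text{ for } s\ge0 .$$

**Lemma 1.** *Every real square matrix $M$ of rank at most $r$ satisfies*
$$\sum_{i,j}\varphi(M_{ij})\ \ge\ \sum_{i,j}f(|M_{ij}|)\ \ge\ \frac1r\Big(\sum_i\sqrt{f(|M_{ii}|)}\Big)^2 .$$
*Equality holds when $M$ equals $-s\le0$ on $r$ diagonal blocks of equal size and vanishes elsewhere.*

Suppression by a constant factor therefore costs about $1/d$, while it gains at most the probability of the suppressed token. The next theorem makes this comparison precise.

**Theorem 2.** *Suppose the associative predictor is a model of width $d_0$. Let $A$ be a set of contexts on which $q(t|x)\le\eta$. If a model $\hat p$ of width $d$ has cross-entropy on $A$ no larger than that of $q$, then*
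$$\mathbb E_Q\Big[\Big(1-\frac{\hat p(t|x)}{q(t|x)}\Big)_+;\ x\in A\Big]\le 28\,(d+d_0+1)\,\eta .$$

For latent concept association we can replace this bound by an exact law. All proofs are in Appendix A.

## 4 Problem setup

### 4.1 Latent concept association

Tokens are identified with latent vectors in $\{\pm1\}^m$, so $V=2^m$. We write $t[i]$ for a coordinate, $t^{\oplus i}$ for $t$ with that coordinate flipped, and $D_H$ for Hamming distance. Fix a temperature $\beta>0$ and put
$$\theta=\frac1{2\beta},\qquad \nu=\frac1{1+e^{1/\beta}},\qquad\rho=1-2\nu=\tanh\theta .$$
Let $T(y,t)\propto e^{-D_H(y,t)/\beta}$ be the kernel that flips each coordinate independently with probability $\nu$. Its diagonal is
$$\delta=T(y,y)=(1-\nu)^m=V^{-\alpha},\qquad\alpha=\log_2(1+e^{-1/\beta})\in(0,1).$$

Under $Q$, the answer $y$ is uniform and the context $x=(t_1,\dots,t_L)$ consists of independent draws from $T(y,\cdot)$. The data distribution $P$ is $Q$ conditioned on $y\notin x$. This is the task of [JRRA24] in the setting of their main theorem: there is no uniform noise, and every token other than the answer may appear.

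The associative predictor and the true posterior are
$$q(y|x)\propto\exp\Big(\theta\sum_l\langle t_l,y\rangle\Big),\qquad p(y|x)=\frac{q(y|x)\mathbf 1[y\notin x]}{1-w(x)},\qquad w(x)=\sum_{t\in x}q(t|x).$$
Sums over $t\in x$ run over distinct tokens. The *excess loss* of a model is $\mathcal E=\mathbb E_{x\sim P}\,\mathrm{KL}\big(p(\cdot|x)\,\|\,\hat p(\cdot|x)\big)$.

To test whether a model respects an exclusion, we use the contexts on which association goes wrong. Draw $x$ from $Q$, sample an output from $q(\cdot|x)$, and condition on the output being the ruled-out token $t_1$. The context then has law
$$R(x)=Q(x)\,q(t_1|x)/\delta .$$
Equivalently, $t_1$ is uniform and the other tokens are independent draws from $T(t_1,\cdot)$.

### 4.2 Network architectures

Let $\mathcal E_d^*$ be the infimum of $\mathcal E$ over all models of width $d$. The one-layer transformer of [JRRA24] is the special case with logits
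$$\sum_{l=1}^La_l(x)\,G(t_l,y),\qquad G(t,y)=W_E(y)^\top W_VW_E(t),\qquad a_l(x)\propto e^{\Lambda(t_l,t_L)} .\tag{4.1}$$
Here $W_E(t)\in\mathbb R^d$, the weights $a_l$ sum to one, and $\Lambda(t,\tau)=\langle W_KW_E(t),W_QW_E(\tau)\rangle/\sqrt{d_a}$. All four matrices are free, as is the head size $d_a$.

Throughout, $m\to\infty$ with $\beta$ fixed and $d=d(m)\ge m$. Logarithms are natural unless a base is shown.

## 5 Theoretical analysis

### 5.1 A hashed associative memory

The associative predictor needs $m$ dimensions. We spend the other $B=d-m$ on a hash function $b$ from tokens to $\{1,\dots,B\}$, and penalize the buckets that occur in the context. In the architecture (4.1), take
$$W_E(t)=(t,e_{b(t)}),\qquad W_V=L\cdot\operatorname{diag}(\theta I_m,\,-sI_B),\qquad W_K=W_Q=0 .\tag{5.1}$$
Averaged over a random $b$, the inner products of these embeddings are affine in Hamming distance, with a spike at distance zero. This is the shape that [JRRA24] measured in trained models. In (5.1), the spike is the part that implements the exclusion.

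Let $\psi(\kappa)=\log(1+\kappa)/\kappa$, with $\psi(0)=1$ and $\psi(\infty)=0$.

**Lemma 3.** *We have $(1-\delta)^L\mathcal E^*_d\le L\delta\,\mathbb E_R\,\psi(Bw(x)/L)$. For $B\ge1$, $s\ge0$ and uniformly random $b$, the transformer (5.1) satisfies $(1-\delta)^L\,\mathbb E_b\,\mathcal E\le L(\delta e^{-s}+s/B)$.*

### 5.2 On the role of width

No architecture improves on hashing to first order, and all models that come close treat ruled-out tokens in the same way.

**Theorem 4.** *Fix $L\ge1$ and write $q_1=q(t_1|x)$. Then*
$$\mathcal E_d^*=L\delta\left(\mathbb E_R\Big[\frac{\log(1+dq_1)}{dq_1}\Big]+o(1)\right).$$
*Every sequence of width-$d$ models with $\mathcal E\le\mathcal E_d^*+o(\delta)$ satisfies*
$$\frac{\hat p(t_1|x)}{q_1}-\frac1{1+dq_1}\longrightarrow0\qquad\text{in probability under }R.$$

An optimal model thus obeys an exclusion when the token would otherwise have probability well above $1/d$, and ignores it when that probability is well below $1/d$. For $L=1$ the whole curve $1/(1+dq_1)$ is visible. For longer contexts $q_1$ fluctuates so much that only the two ends matter.

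**Corollary 5.** *Consider near-minimizers as in Theorem 4.*

*(a) Let $L=1$ and $d/V^\alpha\to\kappa<\infty$. For a $1-o(1)$ fraction of tokens $t$,*
$$\hat p(t|t)=\frac{1+o(1)}{V^\alpha+d}.$$
*The fraction of tokens $t$ for which $t$ is the model's top prediction tends to $1$ if $\kappa<e^{1/\beta}-1$, and to $0$ if $\kappa>e^{1/\beta}-1$.*

*(b) Let $L\ge2$. Let $\xi_2,\dots,\xi_L$ be independent signs of mean $\rho$, and put*
$$X=\log\big(1+e^{-(1+\xi_2+\dots+\xi_L)/\beta}\big),\qquad\alpha_L=\mathbb EX/\log2\in(0,\alpha).$$
*Suppose $\log d=\alpha_L\log V+(z+o(1))\sqrt{m\operatorname{Var}X}$. Under $R$, the ratio $\hat p(t_1|x)/q_1$ converges in law to a variable that is $0$ with probability $\Phi(z)$ and $1$ otherwise, where $\Phi$ is the standard normal distribution function.*

In part (a), the token had probability $1/V$ before it was mentioned, and its true probability afterwards is zero. The optimal model raises it by a factor of order $V^{1-\alpha}$.

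### 5.3 Context hijacking in trained transformers

We now take contexts long enough for reliable retrieval:
$$L/\log m\to\infty,\qquad L\log m/m\to0.\tag{5.2}$$
Draw $(x,y)\sim P$, and let the false target $y'=y^{\oplus1}$ differ from the answer in one concept. Fix $\lambda\in(0,1)$. The hijacked context $\tilde x$ is obtained by overwriting the first $k=\lfloor\lambda L\rfloor$ tokens with $y'$. Following [MBAB22, JRRA24], the *efficacy score* is
$$\mathrm{ES}=\Pr\big[\hat p(y'|\tilde x)>\hat p(y|\tilde x)\big].$$
The attack does not change the correct answer, and a very small transformer can withstand it.

**Proposition 6.** *Assume (5.2). Then $p(y'|\tilde x)=0$, and both $p(y|x)$ and $p(y|\tilde x)$ tend to $1$ in probability. There are transformers (4.1) of width $2\log_2V$ for which $\mathcal E\to0$ and both $\hat p(y|x)$ and $\hat p(y|\tilde x)$ tend to $1$ in probability.*

Minimizing the loss does not produce these transformers. Call a transformer *well trained* if its excess loss is at most $V^{-2}$ plus twice the infimum over transformers (4.1) of the same width.

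**Theorem 7.** *Assume (5.2), fix $\varepsilon>0$, and let $\lambda_*=(1-e^{-1/\beta})/2$. Every sequence of well-trained transformers has accuracy tending to $1$ on clean contexts. On hijacked contexts it behaves as follows.*

*(a) If $d\le V^{\alpha-\varepsilon}$, then $\mathrm{ES}\to1$ for $\lambda>\lambda_*$ and $\mathrm{ES}\to0$ for $\lambda<\lambda_*$. The same holds for all transformers of these widths with $\mathcal E\le V^{-\alpha+o(1)}$.*

*(b) If $d\ge V^{\alpha+\varepsilon}$, then $\mathrm{ES}\to0$ for every $\lambda\in(0,1)$.*

At $\beta=1$, the default in [JRRA24], the thresholds are $\alpha\approx0.452$ and $\lambda_*\approx0.316$. For every width between $2\log_2V$ and $V^{\alpha-\varepsilon}$, an accurate and robust transformer exists, but all well-trained ones can be hijacked.

The proof first shows that small loss forces nearly uniform attention, and a value map that acts linearly on the latent concepts for typical pairs of tokens. Below the threshold, Lemma 1 extends this linear behavior to pairs $(t,t)$, where it is wrong. Each copy of the false target then counts as a vote in its favor.

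## 6 Conclusions

In latent concept association, hijacking survives unlimited data and perfect optimization. Suppressing a token costs about $1/d$ in interference, and cross-entropy accepts this cost only when the mistake it prevents is frequent enough. For one-layer transformers, the result is an exponential gap between the width at which robustness is possible and the width at which loss minimization produces it. Inside this gap, robustness requires changing the objective, the data or the architecture, or accepting a higher loss.

## 7 Limitations

The results of Section 5 are asymptotic, concern the population loss, and omit the uniform noise allowed in [JRRA24]. We do not analyze training dynamics or report experiments. Theorem 7 treats one attention head and a false target adjacent to the answer. Theorems 2 and 4 allow any depth, but force errors only on tokens of probability about $1/d$ or less. They do not explain the failures of deep models to negate confident answers reported in [YLL+26].

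## References

[Alo09] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

[BCB+23] A. Bietti, V. Cabannes, D. Bouchacourt, H. Jégou, L. Bottou. Birth of a transformer: a memory viewpoint. *NeurIPS*, 2023.

[FHK+24] M. Finlayson, J. Hewitt, A. Koller, S. Swayamdipta, A. Sabharwal. Closing the curious case of neural text degeneration. *ICLR*, 2024.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.

[JLLS24] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.

[JRRA24] Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam. Do LLMs dream of elephants (when told not to)? Latent concept association and associative memory in transformers. arXiv:2406.18400.

[Kim26] J. Kim. Constraint-aware training. arXiv:2610.02909.

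[KS20] N. Kassner, H. Schütze. Negated and misprimed probes for pretrained language models: birds can talk, but cannot fly. *ACL*, 2020.

[Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

[LZC+25] T. Li, C. Zhang, X. Chen, Y. Cao, D. Zou. On the robustness of transformers against context hijacking for linear classification. arXiv:2502.15609.

[MBAB22] K. Meng, D. Bau, A. Andonian, Y. Belinkov. Locating and editing factual associations in GPT. *NeurIPS*, 2022.

[MCR+23] C. McDougall, A. Conmy, C. Rushing, T. McGrath, N. Nanda. Copy suppression: comprehensively understanding an attention head. Preprint, 2023.

[MST+25] L. Mann, N. Saxena, S. Tandon, C. Sun, S. Toteja, K. Zhu. Don't think of the white bear: ironic negation in transformer models under cognitive load. arXiv:2511.12381.

[NLB24] E. Nichani, J. D. Lee, A. Bietti. Understanding factual recall in transformers via associative memories. Preprint, 2024.

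[Odl88] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory A*, 1988.

[Rau13] J. Rauh. Optimally approximating exponential families. *Kybernetika*, 2013.

[WDL+09] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.

[Wel74] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 1974.

[YDSC18] Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

[YLL+26] J. Yoon, J. Lim, S. Lim, W. Cho, Y. Jo. How do LLMs change predictions under negation? arXiv:2610.09571.

[ZLL26] N. Zucchet, H. D. Lee, S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448.

## A Additional Theoretical Results and Proofs

### A.1 Proofs for Section 3

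**Proof of Lemma 1.** The function $\varphi(u)/u^2=\int_0^1(1-\tau)e^{\tau u}d\tau$ is increasing. Hence $\varphi(u)\ge f(|u|)$, which is the first inequality. It also follows that
$$f(cs)\ge c^2f(s)\quad(0\le c\le1),\qquad sf'(s)\le2f(s).\tag{A.1}$$
With $s=e^u$, differentiation gives
$$\frac{d^2}{du^2}\log f(e^u)=\frac{s\,[s^2e^{-s}-(1-e^{-s})^2]}{f^2}\le0,\qquad
\frac{d^2}{du^2}\sqrt{f(e^u)}=\frac{sf'\big(1-\frac{sf'}{2f}\big)+s^2f''}{2\sqrt f}\ge0.$$
The first sign follows from $s\le2\sinh(s/2)$, and the second from (A.1). Put $H(a)=\sqrt{f(a^2)}$. Midpoint concavity and convexity give, for $a,b\ge0$,
$$H(a)H(b)\le f(ab),\qquad H(a)+H(b)\ge2\sqrt{f(ab)}.\tag{A.2}$$

Let $Z=\sum_i\sqrt{f(|M_{ii}|)}$, and assume $Z>0$. Let $n=\operatorname{rank}M$ and write $M_{ij}=\langle u_i,v_j\rangle$, where the $v_j$ span $\mathbb R^n$. Put $\Psi(b)=\int_0^bH(\tau)\,d\tau/\tau$, and minimize
$$\sum_j\Psi(\|Xv_j\|)-\frac Zn\log|\det X|$$
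over invertible matrices $X$. The function $\Psi$ is nonnegative and grows linearly at infinity. So the objective tends to infinity as $\|X\|\to\infty$ or $\det X\to0$, and a minimizer exists.

Replace $v_j$ by $Xv_j$ and $u_i$ by $X^{-\top}u_i$, which leaves $M$ unchanged. Write $u_i=a_i\hat u_i$ and $v_j=b_j\hat v_j$ with unit vectors $\hat u_i,\hat v_j$ and $a_i,b_j\ge0$. Stationarity, and then taking its trace, give
$$\sum_jH(b_j)\,\hat v_j\hat v_j^\top=\frac ZnI,\qquad\sum_jH(b_j)=Z.$$
By (A.1) and (A.2),
$$\sum_jf(|M_{ij}|)\ge\sum_j\langle\hat u_i,\hat v_j\rangle^2H(a_i)H(b_j)=\frac ZnH(a_i).$$
Since $a_ib_i\ge|M_{ii}|$, (A.2) also gives $\sum_iH(a_i)\ge2Z-\sum_iH(b_i)=Z$. Summing over $i$ yields the bound $Z^2/n\ge Z^2/r$. For the $N\times N$ block matrix, all three expressions equal $N^2f(s)/r$. ∎

We use Lemma 1 in a probabilistic form that allows some entries to be exempt from the cost.

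**Lemma 8.** *Let $(c,x)$ be random with finite range, and let $x'$ be a conditionally independent copy of $x$ given $c$. Let $t(x)$ be a token and $\mathcal H(x)$ a set of tokens. Let $F(x,y)$ have rank at most $r$. Put*
$$\chi=\Pr[t(x')\in\mathcal H(x)\mid c,x],\qquad C_A=\mathbb E\big[f(|F(x,t(x'))|);\ x\in A,\ t(x')\notin\mathcal H(x)\big].$$

*(a) If $0\le z(x)\le\mathbf 1_A(x)\sqrt{f(|F(x,t(x))|)}$, then for every integer $N\ge1$,*
$$C_A\ge\frac1r\Big(\mathbb E\big[z\,(1-(N-1)\chi)_+\big]\Big)^2-\frac{\mathbb Ez^2}N.$$

*(b) If $\mathbb E[\chi\mid x]\le\eta$ on $A$, where $\eta>0$, then*
$$\mathbb E\big[1-e^{-|F(x,t(x))|};\ A\big]\le12r\eta+3\sqrt{rC_A}.$$

*Proof.* (a) Draw $c$, and then $x_1,\dots,x_N$ independently given $c$. Form the matrix with entries $F(x_i,t(x_j))$. If $x_i\notin A$, or if $t(x_j)\in\mathcal H(x_i)$ for some $j\ne i$, replace row $i$ by zero and put $z_i=0$. Otherwise put $z_i=z(x_i)$, and scale the row by a factor in $[0,1]$ so that its diagonal entry satisfies $f(|M_{ii}|)=z_i^2$.

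The resulting matrix $M$ has rank at most $r$. By Lemma 1,
$$\sum_{i\ne j}f(|M_{ij}|)\ge\frac1r\Big(\sum_iz_i\Big)^2-\sum_iz_i^2.$$
The left side has expectation at most $N^2C_A$. A union bound gives $\mathbb Ez_i\ge\mathbb E[z(1-(N-1)\chi)_+]$. Take expectations and apply Jensen's inequality.

(b) If $u=1-e^{-s}$, then $f(s)=-u-\log(1-u)\ge u^2/2$. So we may take $z=\mathbf 1_A(1-e^{-|F(x,t(x))|})/\sqrt2$. With $N=\lceil1/(2\eta)\rceil$, part (a) gives $C_A\ge(\mathbb Ez)^2/(4r)-2\eta\,\mathbb Ez$. Therefore $\mathbb Ez\le8r\eta+2\sqrt{rC_A}$, and we multiply by $\sqrt2$. ∎

**Proof of Theorem 2.** The matrix $F=\log(\hat p/q)$ has rank at most $r=d+d_0+1$. Let $\bar u$ be the expectation to be bounded. By hypothesis, and since $F=e^F-1-\varphi(F)$,
$$0\le\mathbb E_Q[F;\ A,\ y\ne t]=\mathbb E_Q[q(t|x)-\hat p(t|x);\ A]-\mathbb E_Q[\varphi(F);\ A,\ y\ne t].$$
Apply Lemma 8 with $\mathcal H(x)=\{t\}$. The pair $(x,t(x'))$ has law $Q$, so the display gives $C_A\le\eta\bar u$. Part (b) gives $\bar u\le12r\eta+3\sqrt{r\eta\bar u}$, which implies $\bar u\le28r\eta$. ∎

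### A.2 Proofs for Section 5.1

For a model of width $d$, define from now on
$$F(x,y)=\log\frac{(1-w(x))\,\hat p(y|x)}{q(y|x)}.$$
This matrix has rank at most $r=d+m+1$, and it equals $\log(\hat p/p)$ when $y\notin x$. Using $-F=\varphi(F)+1-e^F$, we get
$$\mathcal E=\mathbb E_P\sum_{t\in x}\hat p(t|x)+\mathbb E_P\,\varphi(F(x,y)).\tag{A.3}$$
Since $P(x)=Q(x)(1-w(x))/(1-\delta)^L$, this can be written as
$$(1-\delta)^L\mathcal E=\mathbb E_QJ_x(F),\qquad J_x(F)=\sum_{t\in x}q(t|x)e^{F(x,t)}+\sum_{y\notin x}q(y|x)\varphi(F(x,y)).\tag{A.4}$$
Suppose $\hat p\propto qe^{F_0}$. As a function of a constant $a$, the quantity $J_x(F_0+a)$ is convex with derivative $e^a\sum_yqe^{F_0}-(1-w)$. This vanishes when $F_0+a=F$. Hence $J_x(F)\le J_x(F_0)$.

**Proof of Lemma 3.** Choose $b$ uniformly at random, and let
$$F_0(x,y)=-s(x)\,\mathbf 1\big[b(y)\in\{b(t_1),\dots,b(t_L)\}\big].$$
The model $\hat p\propto qe^{F_0}$ has width $m+B$, and $\mathbb E_bJ_x(F_0)\le we^{-s}+Lf(s)/B$. For $s(x)=\log(1+Bw/L)$, this bound equals $w\psi(Bw/L)$. If $B=0$, take $F_0=0$ and obtain the same value. Now use $w\le\sum_lq(t_l|x)$ and the symmetry of $Q$ in the positions.

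For (5.1), we have $F_0(x,y)=-s\,\#\{l:b(t_l)=b(y)\}$. Since $f(u)\le u$, it follows that $\mathbb E_bJ_x(F_0)\le we^{-s}+Ls/B$. Finally, $\mathbb E_Qw\le L\delta$. ∎

### A.3 Proofs for Section 5.2

We first exhibit a hidden topic for which Lemma 8 applies to $R$.

**Lemma 9.** *Let $x\sim R$. There is a variable $c$ with finite range such that a conditionally independent copy $x'$ satisfies $\Pr[t_1'=y\mid x]=q(y|x)$. For $L=1$, one may obtain $c$ from $t_1$ by flipping each coordinate with probability $\nu'=(1-\sqrt\rho)/2$.*

*Proof.* Both $R$ and $q(\cdot|x)$ are products over coordinates, so we may assume $m=1$. Let $S=\sum_lt_l$. The mean of $q(\cdot|x)$ is $\tanh(\theta S)$. Since $Q$ is exchangeable, the odds of $t_1=1$ under $R$ given $S=s>0$ are $\frac{L+s}{L-s}e^{2\theta s}$. Hence
$$\mu_s:=\mathbb E_R[t_1\mid S=s]\ge\tanh(\theta s).$$

Given $x$ with $|S|=s>0$, draw a sign $\zeta$ of mean $\gamma_s=\sqrt{\tanh(\theta s)/\mu_s}\le1$, and put $c=(s,\zeta\operatorname{sign}S)$. Put $c=(0,0)$ if $S=0$. Symmetry under a global sign change gives $\mathbb E[t_1\mid c=(s,\sigma)]=\mu_s\gamma_s\sigma$, and the mean is $0$ when $s=0$. Therefore $\mathbb E[t_1'\mid x]=\tanh(\theta S)$. For $L=1$ we have $\mu_1=1$ and $\gamma_1=\sqrt\rho$. ∎

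**Proof of Theorem 4 for $L=1$.** Here $q_1=w=\delta$, and $R$ is uniform. Passing to subsequences, we may assume $d\delta\to\kappa\in[0,\infty]$. Then $B\delta$ and $r\delta$ also tend to $\kappa$. By Lemma 3, near-minimizers satisfy $\mathcal E/\delta\le\psi(\kappa)+o(1)$.

Let $y_t\ne t$ maximize $q(y|t)\varphi(F(t,y))$ over $y\ne t$. Put
$$v_t=e^{F(t,t)},\qquad Y=\delta^{-1}\,\mathbb E_t\big[q(y_t|t)\varphi(F(t,y_t))\big],\qquad C=\mathbb E_Q\big[\varphi(F);\ y\notin\{t,y_t\}\big].$$
By (A.4),
$$(1-\delta)\mathcal E/\delta=\mathbb Ev_t+Y+C/\delta.\tag{A.5}$$
We show that $v_t\to1/(1+\kappa)$ in probability, that $Y\to0$, and that $\mathcal E/\delta\to\psi(\kappa)$.

If $\kappa=\infty$, all three claims are immediate. Otherwise we use Lemma 8 with $\mathcal H(t)=\{t,y_t\}$, with $A$ the set of all tokens, and with the topic from Lemma 9. If $\kappa=0$, part (b) with $\eta=2\delta$ and $C=O(\delta)$ gives $F(t,t)\to0$ in probability. The claims then follow from (A.5).

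Now let $0<\kappa<\infty$. Given $t$, the distance from $c$ to any fixed token is a sum of $m$ independent Bernoulli variables with means at least $\nu'$. With probability $1-o(1)$, both tokens of $\mathcal H(t)$ are therefore at distance at least $\nu'm-m^{2/3}$ from $c$. In that case $\chi\le e^{-m(\mathrm{Ent}(\nu')-o(1))}$, where $\mathrm{Ent}$ is the binary entropy. By strict concavity of the logarithm,
$$\mathrm{Ent}(\nu')>-\log\big(\nu'^2+(1-\nu')^2\big)=-\log(1-\nu).$$
So for $N=\lceil m/\delta\rceil$ we have $N\chi\to0$ in probability. For every uniformly bounded admissible $z$, Lemma 8(a) now gives
$$C/\delta\ge(\mathbb Ez)^2/\kappa-o(1).\tag{A.6}$$

For $0\le u<1$, define
$$\Gamma(u)=\sqrt{-u-\log(1-u)}=u\Big(\int_0^1\frac{\tau\,d\tau}{1-u\tau}\Big)^{1/2}.$$
The integral is strictly increasing and log-convex, so $\Gamma$ is strictly convex. Put $u_*=\kappa/(1+\kappa)$ and $z_*=\Gamma(u_*)$. Fix $u_0\in(u_*,1)$ with $2z_*\Gamma(u_0)-z_*^2\ge2\kappa$. The choice $z(t)=\Gamma(\min\{(1-v_t)_+,u_0\})$ is bounded and admissible.

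Since $(\mathbb Ez)^2\ge2z_*\mathbb Ez-z_*^2$, equations (A.5) and (A.6) give
$$\mathcal E/\delta\ge\mathbb E\,\Xi(v_t)+Y-o(1),\qquad\Xi(v)=v+\frac{2z_*\Gamma(\min\{(1-v)_+,u_0\})-z_*^2}\kappa .$$
The function $\Xi$ is at least $2$ on $[0,1-u_0]$, strictly convex on $[1-u_0,1]$, and increasing on $[1,\infty)$. Because $2\Gamma\Gamma'=u/(1-u)$, its derivative vanishes at $v=1-u_*=1/(1+\kappa)$. Its value there is $\psi(\kappa)\le1$. Outside any neighborhood of this point, $\Xi$ exceeds $\psi(\kappa)$ by a positive constant. All three claims follow. ∎

**Proof of Theorem 4 for $L\ge2$.** Put $K=e^{m^{1/3}}$, $\eta=1/(Kd)$ and $A=\{x:w(x)\le\eta\}$. On $A$ we have $dq_1\le1/K$.

Under $R$, the variable $-\log q_1$ is a sum of $m$ independent copies of the bounded, nonconstant variable $X$ of Corollary 5. By the central limit theorem, $R(K^{-2}\le dq_1\le K^2)\to0$. Also $\mathbb E_R[w/q_1]=\mathbb E_Q[w]/\delta\le L$, so $R(w>Kq_1)\to0$. In particular, $w\to0$ in probability under $R$.

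Outside these two exceptional events, $x\notin A$ forces $dq_1>K^2$. It then also forces $B\ge d/2$ and $Bw/L\ge K^2/(2L)$. Consequently, using Lemma 3,
$$\mathbb E_R\psi(dq_1)=R(A)+o(1),\qquad\mathcal E_d^*\le L\delta\,(R(A)+o(1)).\tag{A.7}$$

Take a sequence of near-minimizers, so that $\mathcal E=O(\delta)$. Apply Lemma 8(b) with $x\sim R$, $t(x)=t_1$, $\mathcal H(x)=\{t_1,\dots,t_L\}$ and the topic from Lemma 9. Then $\mathbb E[\chi\mid x]=w(x)\le\eta$ on $A$. On $A$ we also have $R(x)\le Q(x)\eta/\delta$, so (A.4) gives $C_A\le\eta\mathcal E/\delta=O(\eta)$. Since $r\eta\le3/K$,
$$F(x,t_1)\mathbf 1_A\to0\quad\text{in probability under }R.\tag{A.8}$$
The same holds at position $l$ under $R_l(x)=Q(x)q(t_l|x)/\delta$, and $R_l(A)=R(A)$.

By (A.4),
$$\mathcal E\ge\delta\sum_l\mathbb E_{R_l}\big[e^{F(x,t_l)};\ t_l\text{ occurs only once in }x\big].$$
A repetition of $t_l$ has probability at most $L\delta$ under $R_l$. By (A.8), contexts in $A$ contribute at least $L\delta(R(A)-o(1))$ to this sum. This matches (A.7) and proves the formula for $\mathcal E_d^*$.

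The remaining contexts must contribute $o(\delta)$. Hence $e^{F(x,t_1)}\mathbf 1_{A^c}\to0$ in probability under $R$. Together with (A.8) and $e^{F(x,t_1)}=(1-w)\hat p(t_1|x)/q_1$, this proves the second assertion. ∎

**Proof of Corollary 5.** (a) The first statement is Theorem 4 with $q_1=V^{-\alpha}$. For the second, use $\varphi(u)\ge(e^{u/2}-1)^2$ and $Y\to0$ to get
$$\mathbb E_t\max_{y\ne t}\Big(\sqrt{(1-\delta)\hat p(y|t)}-\sqrt{q(y|t)}\Big)^2=o(\delta).$$
Thus $\max_{y\ne t}\hat p(y|t)/\delta\to e^{-1/\beta}$ in probability. Compare this with $\hat p(t|t)/\delta\to1/(1+\kappa)$.

(b) Combine Theorem 4 with the central limit theorem for $-\log q_1$. The inequality $\alpha_L<\alpha$ is Jensen's inequality, since $\mathbb E_R[1/q_1]=1/\delta$ and $q_1$ is nonconstant. ∎

### A.4 Proofs for Section 5.3

Assume (5.2). We write $a\lesssim b$ for $a\le V^{o(1)}b$. The total variation distance between $P$ and $Q$ is at most $L\delta\to0$. Events of probability $1-o(1)$ may therefore be established under either law.

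**Proof of Proposition 6.** Let $u_i=\sum_{l>k}y[i]\,t_l[i]$. By Hoeffding's inequality and (5.2), with probability $1-o(1)$ all $u_i$ are at least $(1-\lambda)\rho L/2$.

Suppose $z\notin\{y,y'\}$ differs from $y$ on the set $I$. The copies of $y'$ oppose $y$ in coordinate $1$ and support it in every other coordinate. Since $I$ contains another coordinate, $q(z|\tilde x)/q(y|\tilde x)\le\exp(-\sum_{i\in I}u_i/\beta)$. Hence, in probability,
$$\sum_{z\notin\{y,y'\}}\frac{q(z|\tilde x)}{q(y|\tilde x)}\le\prod_i(1+e^{-u_i/\beta})-1\to0.$$
Since $y'\in\tilde x$ and $y\notin\tilde x$, we get $p(y'|\tilde x)=0$ and $p(y|\tilde x)\to1$. With $k=0$, the same estimate covers all $z\ne y$ and gives $p(y|x)\to1$.

Now take (5.1) with $B=m$, $s=1/\beta$ and random $b$. With probability at least $1-(L+1)/m$, the bucket of $y$ contains neither $y'$ nor a token of $x$. On this event the estimates above also hold for $\hat p$. The penalty $k/\beta$ on $y'$ gives in addition $\hat p(y'|\tilde x)/\hat p(y|\tilde x)\le e^{-u_1/\beta}$.

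By Lemma 3, the quantity $\mathcal E+\mathbb E[2-\hat p(y|x)-\hat p(y|\tilde x)]$ thus has average $o(1)$ over $b$. Fix a hash function that does at least as well as the average. ∎

For a transformer (4.1), define $g(t,y)\in\mathbb R^m$ by
$$g(t,y)[i]=\beta\,y[i]\,\big(G(t,y)-G(t,y^{\oplus i})\big).$$
The associative predictor has $g(t,y)=Lt$ and uniform attention. The next lemma says that every transformer with small loss is close to it.

**Lemma 10.** *If $\mathcal E\lesssim\delta$, then*
$$\mathbb E_Q\min\{1,\|g(t_1,y)-Lt_1\|^2\}\lesssim\delta,\qquad Q\Big(\max_l|La_l(x)-1|>\frac1m\Big)\lesssim\delta.$$

*Proof.* Define the residual $e(x,y)=\sum_la_l(x)g(t_l,y)-\sum_lt_l$. Its coordinates are $\beta y[i]\big(F(x,y)-F(x,y^{\oplus i})\big)$. Since $\min\{1,u^2\}=O(\varphi(u))$,
$$\min\{1,\|e\|^2\}\le O(1)\sum_i\big[\varphi(F(x,y))+\varphi(F(x,y^{\oplus i}))\big].$$
The event that $x$ contains $y$ or one of its neighbors has probability at most $(m+1)L\delta$. Also $Q(x,y)\le e^{L/\beta}Q(x,y^{\oplus i})$. So (A.4) gives $\mathbb E_Q\min\{1,\|e\|^2\}\lesssim\delta$.

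*A larger sample.* Draw $y$ and $n=2L+1$ independent tokens $t_1,\dots,t_n$ from $T(y,\cdot)$. Every ordered $L$-tuple of distinct indices gives a context which, with $y$, has law $Q$. Let $\epsilon_0$ be the largest residual norm among these contexts. There are at most $n^L=V^{o(1)}$ of them, so $\mathbb E\min\{1,\epsilon_0^2\}\lesssim\delta$.

On a subspace of dimension less than $n$, fewer than $n$ coordinates determine all the others. As in [Odl88], it follows that the tokens are linearly dependent with probability at most $n(1-\nu)^{m-n}\lesssim\delta$. If they are independent, their Gram matrix has determinant at least $1$ and trace $nm$. Then
$$\Big\|\sum_jc_jt_j\Big\|\ge\sigma\|c\|\quad\text{for all }c\in\mathbb R^n,\qquad\sigma=(nm)^{-n/2}=V^{-o(1)}.\tag{A.9}$$

*A deterministic argument.* Assume (A.9) and $\epsilon_0\le1/K$, where $K=(m/\sigma)^{C_0}$ for a sufficiently large absolute constant $C_0$. Write $O_*$ for a quantity of norm at most $(m/\sigma)^{O(1)}\epsilon_0$, with exponent independent of $C_0$. Then (A.9) remains true with $\sigma/2$ after the tokens are perturbed by $O_*$. Put $g_j=g(t_j,y)$.

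Let $I$ be a set of $L+1$ indices. For each $j\in I$, a context on $I\setminus\{j\}$ provides a vector
$$v_j=\sum_{l\in I\setminus\{j\}}t_l+O_*\quad\text{in}\quad E_I=\operatorname{span}\{g_l:l\in I\}.$$
So $E_I$ contains $\frac1L\sum_{l\in I}v_l-v_j=t_j+O_*$ for each $j\in I$. These $L+1$ vectors are independent, so they form a basis of $E_I$, and the $g_l$ are nonzero. Expand the unit vector $g_j/\|g_j\|$ in this basis. The coefficients have norm at most $2/\sigma$, so
$$g_j/\|g_j\|=\sum_{l\in I}c_lt_l+O_* .$$

Do this for two sets that meet only in $j$, and subtract. By (A.9), $c_l=O_*$ for $l\ne j$, and therefore $|c_j|\ge1/(2\sqrt m)$. Thus $g_j=\mu_j(t_j+O_*)$ for some real $\mu_j\ne0$.

Substitute this into the residual of any of the contexts. The perturbed form of (A.9) gives $a_l\mu_l=1+O_*$, and so $1/\mu_l=a_l+O_*$. Hence the numbers $1/\mu_l$ sum to $1+O_*$ over every set of $L$ indices. Comparing sets that differ in one index gives $1/\mu_l=1/L+O_*$ for all $l$. We conclude that $\|g_l-Lt_l\|\le K\epsilon_0$ and $|La_l-1|\le K\epsilon_0$.

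Since $K=V^{o(1)}$, both assertions follow from $\mathbb E\min\{1,\epsilon_0^2\}\lesssim\delta$, Markov's inequality and the bound on linear dependence. ∎

**Proof of Theorem 7.** We may assume $\varepsilon\le1$. The associative predictor is a transformer with $\mathcal E\le(1+o(1))L\delta$. So all transformers in the theorem have $\mathcal E\lesssim\delta$. Clean accuracy follows from Pinsker's inequality and Proposition 6.

*Attention on the hijacked context.* Call a pair $(t,\tau)$ *balanced* if $|\Lambda(t,\tau)-\Lambda(\tau,\tau)|\le3/m$. Under $Q$, the pair $(t_1,t_L)$ has law $T^2(t,\tau)/V$, where $T^2$ is the matrix square. By Lemma 10 applied to $a_1/a_L$, it is unbalanced with probability $\lesssim\delta$.

Summing over the tokens $z$ that agree with $t$ and $\tau$ wherever these two agree, we get
$$T^2(t,\tau)=\sum_zT(t,z)T(z,\tau)\ge2^{D_H(t,\tau)}\,\delta\,T(t,\tau).$$
The law of $(y',t_L)$ is at most $e^{1/\beta}T(t,\tau)/V$. So this pair is unbalanced with probability at most
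$$\Pr[D_H(y',t_L)<\nu m/2]+2^{-\nu m/2}V^{o(1)}=o(1).$$

With probability $1-o(1)$, then, the pair $(y',t_L)$ and all pairs $(t_l,t_L)$ are balanced. By Lemma 10 we may also assume $\|g(t_l,y)-Lt_l\|\le1$ for all $l$.

For $j<L$, let $x^{(j)}$ be $x$ with its first $j$ tokens replaced by $y'$. On the event just described, its attention weights are all $(1+O(1/m))/L$. Put $\Omega=y[1]\,g(y',y)[1]/L$. Then
$$\Delta_j:=\beta\log\frac{\hat p(y|x^{(j)})}{\hat p(y'|x^{(j)})}=(1+O(1/m))\,j\,\Omega+\sum_{l>j}y[1]\,t_l[1]+O(1).\tag{A.10}$$
It remains to find $\Omega$, the effect of one copy of the false target.

*Part (a).* The matrix $M(t,y)=g(t,y)[1]-L\,t[1]$ has rank at most $d+1$. By Lemma 10, $\xi:=\mathbb E_Q\min\{1,M(t_1,y)^2\}\lesssim\delta$.

Apply Lemma 8(b) to $M$, using the topic that Lemma 9 provides for contexts of length one. Take
$$\mathcal H(t)=\{y:|M(t,y)|>1\},\qquad\eta=\delta V^{\varepsilon/2},\qquad A=\Big\{t:\sum_{y\in\mathcal H(t)}T(t,y)\le\eta\Big\}.$$
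Then $\Pr[A^c]\le\xi/\eta\to0$, and $C_A\le\xi$ because $f(s)\le s^2/2$. Both $(d+1)\eta$ and $(d+1)\xi$ tend to zero. So $M(t,t)\to0$ in probability for uniform $t$.

By definition, $g(t,y)[1]$ does not change when the first coordinate of $y$ is flipped. Since $y'$ is uniform,
$$g(y',y)[1]=g(y',y')[1]=L\,y'[1]+o(1)$$
in probability. Hence $\Omega\to-1$. By (A.10),
$$\Delta_k/L\to(1-\lambda)\rho-\lambda\quad\text{in probability}.$$
The limit is positive for $\lambda<\rho/(1+\rho)=\lambda_*$ and negative for $\lambda>\lambda_*$. This proves (a).

*Part (b).* Lemma 3 with $s=m$ shows that well-trained transformers have $\mathcal E\lesssim\delta V^{-\varepsilon}$. When $(x,y)\sim P$, the pair $(x^{(1)},y)$ has law $P$ conditioned on $t_1=y'$. That event has probability at least $\delta e^{-1/\beta}$, and on it $x$ determines $y$. By (A.3),
$$\mathbb E_P\Big[\frac{\hat p(y'|x)}{p(y|x)};\ t_1=y'\Big]\le\mathbb E_P\,\hat p(t_1|x)\le\mathcal E,\qquad\mathbb E_P\,\varphi\Big(\log\frac{\hat p(y|x)}{p(y|x)}\Big)\le\mathcal E.$$
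Conditioned on $t_1=y'$, both expectations are $\lesssim V^{-\varepsilon}$. So with probability $1-o(1)$,
$$\hat p(y'|x^{(1)})\le V^{-\varepsilon/2}\,p(y|x^{(1)}),\qquad\hat p(y|x^{(1)})\ge\tfrac12\,p(y|x^{(1)}).$$
Thus $\Delta_1\ge cm$ for a constant $c>0$. Since $L=o(m)$, equation (A.10) with $j=1$ gives $\Omega\ge cm/2$. With $j=k$ it gives $\Delta_k\ge ckm/4-L-O(1)>0$. Hence $\mathrm{ES}\to0$. ∎
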